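# Global Quadratic Convergence of the Herzel–Recchioni–Zirilli Method for Degenerate Linear Programs over Polytopes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The continuous method of Herzel, Recchioni, and Zirilli for linear programming is locally quadratically convergent when the minimizer is unique and nondegenerate. We remove both hypotheses and make the convergence global. On a bounded feasible region, from any strictly feasible point, their iteration converges Q-quadratically once the constant in their stepsize rule is small enough. For a modified rule, which needs bounds on two condition numbers of the constraints and the starting point, we also prove an iteration bound that is independent of the cost vector and doubly logarithmic in the accuracy.

## 1. INTRODUCTION

For $x\in\mathbb R^n$ put $X=\operatorname{Diag}(x)$. Products, quotients, functions, and inequalities of vectors are taken componentwise, and $1_U$ is the indicator vector of an index set $U$. We consider the problem

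$$\text{minimize } c^Tx\quad\text{subject to}\quad x\in P=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$. Throughout the paper $P$ is bounded and scaled so that $P\subset[0,1]^n$, the cost is not constant on $P$, and a *strictly feasible* point $x^0\in P$, $x^0>0$, is given. Karmarkar's canonical form is a special case, with the row of ones included in $A$.

In [8], which is also Appendix 2 of the report [18], S. Herzel, M. C. Recchioni, and F. Zirilli associated to (1.1) the system

$$\frac{dx}{dt}=f(x)=-Xs(x),\qquad s(x)=c-A^T(AXA^T)^{-1}AXc .\tag{1.2}$$

On strictly feasible points this is the field (2.49) of [8]; see Lemma 2.10 there. They integrated it by the linearly implicit Euler scheme

$$[I-h_kJ(x^k)](x^{k+1}-x^k)=h_kf(x^k),\qquad k=0,1,\dots,\tag{1.3}$$

where $J$ is the Jacobian of $f$, with stepsizes

$$h_k=\alpha_k/\|f(x^k)\|\tag{1.4}$$

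and $\alpha_k$ bounded above and away from zero. Their Theorem 3.4 gives quadratic convergence if the minimizer is unique and nondegenerate and the starting point is close to it.

The scheme (1.3) is now called pseudo-transient continuation. C. T. Kelley and D. E. Keyes [9] proved its global convergence, and K. R. Fowler and C. T. Kelley [7] treated nonsmooth fields. These theories require uniformly nonsingular and stable Jacobians near the limit, which a degenerate linear program need not have (Proposition 2.4). The exact trajectories of (1.2) are the paths of the entropic penalty. Their convergence on degenerate problems was studied by R. Cominetti and J. San Martín [4], F. Alvarez, J. Bolte, and O. Brahic [1], and J. Müller, S. Çaycı, and G. Montúfar [12]. However, (1.3) does not approximate a trajectory in relative error when $h_k\to\infty$.

For other methods, degeneracy has been overcome by centering steps or by a potential function. Quadratic convergence was obtained in this way by Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang [17], T. Tsuchiya [14], and R. Tütüncü [15]. For primal affine scaling, T. Tsuchiya and R. D. C. Monteiro [3] obtained two-step superlinear convergence by stepsize control alone.

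Two questions about (1.3) remain:

(i) Does it converge globally and quadratically without uniqueness and nondegeneracy?

(ii) Can its total number of steps be bounded explicitly?

Theorem 3.2 answers (i) for the original rule (1.4) with small $\alpha_k$ of bounded ratio. No centering step, line search, or knowledge of the optimal value is used.

To answer (ii), call $r\in\ker A$ a *circuit* if $\|r\|_1=1$ and its support is minimal. Let $\kappa$ be the largest ratio $|r_j/r_i|$ of nonzero components of a circuit; this is the circuit imbalance of [5]. Let $\delta$ be the smallest positive component of $x^0$ and of the vertices of $P$, and put

$$K=n\kappa\ge2,\qquad G=\log(n^2/\delta).\tag{1.5}$$

Given an integer $q\ge100\max\{K,G\}$, Theorem 4.2 provides a stepsize rule for (1.3) that keeps the quadratic rate and, for every $c$, reduces the optimality gap by a factor $\tau\le1/e$ within

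$$(n-m)\big(q^{54}+\log_2\log(1/\tau)\big)$$

steps. We know of no earlier result of either kind for this method.

The closest iteration bound is $O(n^2\log\log(1/\tau)+n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi_A^*$ is a condition number of $A$. Monteiro and Tsuchiya [11] proved it for the predictor-corrector method from a well-centered start. Our coefficient of $\log\log(1/\tau)$ is linear in $n$, but our additive term is far larger and depends polynomially on $\kappa$. We claim no improvement in the complexity of linear programming itself, for which strongly polynomial algorithms have recently been announced (see [10]). Our proofs borrow from S. A. Vavasis and Y. Ye [16] the idea of grouping the variables into layers.

In Section 2 we study one step of (1.3). In Section 3 we prove global quadratic convergence, and in Section 4 we bound the computational cost.

## 2. THE DIFFERENTIAL EQUATION AND ONE INTEGRATION STEP

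Let $R$ be the range of $A^T$. For $w>0$ and $W=\operatorname{Diag}(w)$, let $Q_w=A^T(AWA^T)^{-1}AW$. This is the $W$-orthogonal projector on $R$, and $s(x)=(I-Q_x)c$.

**LEMMA 2.1.** (i) *We have $|(Q_w)_{ij}|\le\kappa\min\{1,w_j/w_i\}$.*

(ii) *If $Ay$ lies in the span of the columns of $A$ indexed by $S$, there is $y'$ supported in $S$ with $Ay'=Ay$ and $\|y'\|_\infty\le\kappa\|y\|_1$.*

*Proof.* For a basis $H$ of $A$, the nonbasic columns of $A_H^{-1}A$ define circuits, so all its entries are at most $\kappa$ in modulus. By a formula of Dikin [6] and of Ben-Tal and Teboulle [2], $Q_w$ is a convex combination of the maps $y\mapsto(A_H^{-1}A)^Ty_H$. Hence $|(Q_w)_{ij}|\le\kappa$, and the symmetry of $WQ_w$ gives (i). For (ii), extend a maximal independent subset of $S$ to a basis $H$, and take $y'_H=A_H^{-1}Ay$, with $y'=0$ off $H$. ∎

Next we select a dual solution. It is the centroid of [4], and it is used only in the analysis.

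**LEMMA 2.2.** *There is $\sigma\in c+R$, $\sigma\ge0$, such that for every $\lambda\ge0$ the set $S=\{i\mid\sigma_i\le\lambda\}$ is nonempty and is the support of a point of $P$ whose positive components are at least $\delta/n$.*

*Proof.* Let $x(t)>0$ minimize $tc^Tx+\sum_i(x_i\log x_i-x_i)$ on $P$. The optimality conditions show that $\sigma(t)=-t^{-1}\log x(t)\ge0$ lies in $c+R$. Hence

$$\sigma(t)^Tx^0=c^T(x^0-x(t))+\sigma(t)^Tx(t)$$

is bounded as $t\to\infty$, and $\sigma(t)\to\sigma$ along a sequence. Along it, for $j\notin S$ and $i\in S$, we have $x_j(t)\to0$ and $x_j(t)/x_i(t)\to0$.

Write $x(t)$ as a convex combination of vertices. Those not supported in $S$ have total weight at most $\delta^{-1}\sum_{j\notin S}x_j(t)$. So some vertex is supported in $S$. Since $P$ is bounded and contains $x^0$, we have $b\ne0$, and hence $S\ne\emptyset$. Moreover, for each $i\in S$ some vertex supported in $S$ has positive $i$th component. Average these $|S|$ vertices. ∎

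We call the distinct values $0=\lambda_0<\lambda_1<\dots<\lambda_p$ of $\sigma$ *levels*, and put $B=\{i\mid\sigma_i=0\}$. By Lemma 2.2 the optimal face consists of the points of $P$ supported in $B$, and the optimality gap is

$$\mu(x)=c^Tx-\min_{y\in P}c^Ty=\sigma^Tx.$$

The levels define a strictly increasing chain of faces, so $1\le p\le n-m$.

**LEMMA 2.3.** *Let $x$ be strictly feasible. Then*

$$\mu(x)\min_{i\in B}x_i\le\|f(x)\|_1\le2K\mu(x).\tag{2.1}$$

*Let $h>0$ and $z=hs(x)$, suppose $1+z>0$, and put $D=x/(1+z)$. Then the step (1.3) from $x$ has a unique solution $x^+$. It satisfies $Ax^+=b$, $c^Tx^+<c^Tx$, and*

$$x^+=D(1+v)\ \text{ with } v\in R,\qquad x^+-x=-hD\,(\sigma-Q_D\sigma).\tag{2.2}$$

*Proof.* Since $s=\sigma-Q_x\sigma$, Lemma 2.1(i) gives $\|f\|_1\le(1+K)\mu$. For an optimal $x^*$ we have $\mu=s^T(x-x^*)=\sum_ix_is_i(1-x_i^*/x_i)$, which gives the lower bound.

Differentiating (1.2) and the identity $Af=0$, we obtain $AJ=0$ and $Jd=-sd+xw$ with $w=w(d)\in R$. Hence $(I-hJ)d=hf$ if and only if

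$$Ad=0,\qquad(1+z)d+zx=xv\quad\text{for some }v\in R.$$

For the sufficiency, note that the residual $x(v-hw)$ lies in $\ker A$, which forces $v=hw$. These conditions say that $d=D(v-z)$ and $v=Q_Dz$. As $z-h\sigma\in R$, (2.2) follows. Finally, $c^Td=-h\sum_iD_i(\sigma-Q_D\sigma)_i^2<0$. ∎

The local theorem of [8] does not extend to degenerate problems as it stands.

**PROPOSITION 2.4.** *Consider the problem in canonical form*

$$\text{minimize } 6x_1+x_2\quad\text{subject to}\quad x_1+x_2=2x_3,\quad x_1+x_2+x_3+x_4=1,\quad x\ge0.$$

*For each $\alpha>0$, every neighborhood of its unique minimizer $(0,0,0,1)^T$ contains a strictly feasible $x$ at which $I-hJ(x)$ is singular for $h=\alpha/\|f(x)\|$.*

*Proof.* Here

$$s(x)=c-\frac{6x_1+x_2}{3(x_1+x_2)}(1,1,-2,0)^T-(c^Tx)(1,1,1,1)^T.$$

By the formula for $Jd$, the operator $-J$ on $\ker A$ is self-adjoint in the metric $X^{-1}$, with Rayleigh quotient $\sum_is_id_i^2x_i^{-1}/\sum_id_i^2x_i^{-1}$. Let $\beta(x)$ be its least eigenvalue, and let $t\downarrow0$.

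At $(x_1,x_2)=(t,t^2)$ we have $s\to(4,-1,4,0)^T$, and the quotient of $d=(0,2,1,-3)^T$ tends to $-1$. At $(x_1,x_2)=(t^2,t)$ we have $s\to(17,2,2,0)^T/3$, so $\beta>0$ because $d_4=-d_1-d_2-d_3$. Since $f\to0$, the function $\alpha\beta+\|f\|$ vanishes between these two points for small $t$. ∎

So closeness to the optimal face is not enough, and the ratios between the small components must also be controlled. We write

$$\gamma=1+h\sigma,\qquad\theta(y)=y/(1+y).$$

**DEFINITION 2.5.** Let $x$ be strictly feasible, $h>0$, and $0<\varepsilon\le1/(100K^3)$. The pair $(x,h)$ is *$\varepsilon$-separated* if

$$\gamma_jx_j\le\varepsilon^2\gamma_ix_i\quad\text{whenever}\quad\gamma_j>e^\varepsilon\gamma_i.$$

**LEMMA 2.6.** *Let $(x,h)$ be $\varepsilon$-separated, and write $1+z=\gamma(1+a)$. Then*

$$\|a\|_\infty\le4K^2\varepsilon,\qquad\|v\|_\infty\le30K^5\varepsilon^2\le K^2\varepsilon.\tag{2.3}$$

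*The point $x^+$ is defined and strictly feasible. With $\zeta=\log(1+a)-\log(1+v)$ we have*

$$x^+=\frac x\gamma e^{-\zeta}\le\frac{2x}\gamma,\qquad\|\zeta\|_\infty\le6K^2\varepsilon,\qquad\|x^+-x\|_\infty\le4\kappa\sum_i\theta(h\sigma_i)x_i.\tag{2.4}$$

*Proof.* Note that $K^2\varepsilon\le1/200$. Sort the $\gamma_i$, and cut the list into layers wherever the ratio of consecutive values exceeds $e^\varepsilon$. Let $1=g_0<g_1<\cdots$ be the least values in the layers. Put $\bar g_i=g_l$ for $i$ in layer $l$, so that $\bar g\le\gamma\le e^{n\varepsilon}\bar g$.

For $l\ge1$ let $U_l=\{i\mid\gamma_i\ge g_l\}$. By Lemma 2.2, $b$ is spanned by the columns outside $U_l$. Since $Ax=b$ and $A(xz)=0$, so are $A(x1_{U_l})$ and $A(xz1_{U_l})$.

We first estimate $a$. We have

$$\gamma a=-Q_x(\gamma-1),\qquad\gamma-1=(\gamma-\bar g)+\sum_{l\ge1}(g_l-g_{l-1})1_{U_l}.$$

By Lemma 2.1(ii), $Q_x1_{U_l}=Q_x(y'/x)$, where $y'$ vanishes on $U_l$ and

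$$g_l|y_j'|\le\kappa\sum_{i\in U_l}\gamma_ix_i\le K\varepsilon^2\gamma_jx_j,\qquad j\notin U_l.$$

Thus $\gamma a=-Q_x\xi$ with $|\xi|\le(n\varepsilon+nK\varepsilon^2)\gamma\le2K\varepsilon\gamma$. Separation implies $\min\{1,x_j/x_i\}\gamma_j\le2\gamma_i$ for all $i,j$. Lemma 2.1(i) now gives $|a|\le4K^2\varepsilon$. In particular Lemma 2.3 applies.

To estimate $v$, write $1+z=\bar g(1+\varphi)$, so that $|\varphi|\le5K^2\varepsilon$. Then

$$D(1-\varphi^2)=x\Big(\frac2{\bar g}-\frac{1+z}{\bar g^2}\Big)=x(1-z)+\sum_{l\ge1}y^l,$$

$$y^l=x1_{U_l}\Big[2\big(g_l^{-1}-g_{l-1}^{-1}\big)-(1+z)\big(g_l^{-2}-g_{l-1}^{-2}\big)\Big].$$

For $i\in U_l$ and $j\notin U_l$,

$$|y_i^l|\le4\gamma_ix_i/g_{l-1}^2\le4\varepsilon^2\gamma_jx_j/g_{l-1}^2\le8\varepsilon^2D_j.$$

By Lemma 2.1(ii) there is $\tilde y^l$, vanishing on $U_l$, with $A\tilde y^l=Ay^l$ and $|\tilde y^l|\le8K\varepsilon^2D$. Define $\xi'$ by

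$$D(1+\xi')=D(1-\varphi^2)-\sum_l\tilde y^l.$$

Then $|\xi'|\le30K^4\varepsilon^2$ and $A(D(1+\xi'))=A(x(1-z))=b=A(D(1+v))$. Hence $v=Q_D\xi'$, and Lemma 2.1(i) completes (2.3).

The first two assertions in (2.4) follow from (2.2) and (2.3). The last follows from (2.2), Lemma 2.1(i), and $D\le2x/\gamma$. ∎

Thus a step divides $x$ by $1+h\sigma$, with a logarithmic error $\zeta$ of order $\varepsilon$. The next lemma shows that the error along circuits is of second order. For a circuit $r$ and $h\ge0$ put

$$\lambda(r)=\max_{r_i\ne0}\sigma_i,\qquad\Phi_r(h,y)=\sum_ir_i\,\frac{1+h\sigma_i}{1+h\lambda(r)}\,y_i.$$

**LEMMA 2.7.** *Let $(x,h)$ be $\varepsilon$-separated, let $r$ be a circuit, and put $\lambda=\lambda(r)$. Then*

$$|\Phi_r(h,\zeta)|\le70K^5\varepsilon^2.\tag{2.5}$$

*If $h\lambda\le\frac12$ and $\underline x=\min_{r_j\ne0}x_j$, then also*

$$|\Phi_r(h,\zeta)|\le32K^2\varepsilon\Big[h\lambda+\kappa\sum_i\theta(h\sigma_i)\min\{1,x_i/\underline x\}\Big].\tag{2.6}$$

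*Proof.* Since $\gamma a\in R$, we have $\Phi_r(h,a)=0$. So $|\Phi_r(h,\zeta)|\le\|a\|_\infty^2+2\|v\|_\infty$, which gives (2.5).

Since $r^Tv=0$, we have $|\Phi_r(h,v)|\le h\lambda\|v\|_\infty$. The mean value theorem gives $|\zeta-(a-v)|\le4K^2\varepsilon|\zeta|$. Therefore

$$|\Phi_r(h,\zeta)|\le4K^2\varepsilon\big(h\lambda+\max_{r_j\ne0}|\zeta_j|\big).$$

Let $r_j\ne0$, so that $\gamma_j\le\frac32$ and $x_j^+\ge x_j/2$. For every $i$ we have $D_i/D_j\le2x_i/(\gamma_ix_j)$, and by separation either $\gamma_i\le2$ or $x_i\le x_j$. Hence

$$h\sigma_i\min\{1,D_i/D_j\}\le2\theta(h\sigma_i)\min\{1,x_i/x_j\}.$$

By (2.2) and Lemma 2.1(i),

$$|\zeta_j|\le h\lambda+2|x_j^+-x_j|/x_j\le5h\lambda+8\kappa\sum_i\theta(h\sigma_i)\min\{1,x_i/x_j\}.$$

This proves (2.6). ∎

Conversely, at a feasible point the errors along circuits control the errors in the components.

**LEMMA 2.8.** *Let $\psi$ be nondecreasing with $\psi(0)=0$, let $x$ be strictly feasible, and put $u=-\log x-\psi(\sigma)$. If $|u_i|>G+1$, there is a circuit $r$ with $r_i\ne0$ such that*

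$$|u_i|\le G+K\,\frac{1+h\lambda(r)}{1+h\sigma_i}\big(|\Phi_r(h,u)|+G\big)\quad\text{for all }h\ge0,\tag{2.7}$$

$$\psi(\sigma_j)-\psi(\sigma_i)\le\log(2K)+2G+|u_j|\quad\text{whenever }r_j\ne0.\tag{2.8}$$

*Proof.* Take the points given by Lemma 2.2 for $\lambda_0,\dots,\lambda_p$, and let $\hat x\in P$ be their average with weights proportional to $e^{-\psi(\lambda_l)}$. Since $p+1\le n$, we have $|\log\hat x+\psi(\sigma)|\le G$. Hence $|\log(x_i/\hat x_i)|>1$, and so $|x_i-\hat x_i|\ge\hat x_i/2$.

Every vector of $\ker A$ is a sum of at most $n$ positive multiples of circuits whose nonzero components have the signs of that vector [13]. Apply this to $x-\hat x$, and let $r$ be the circuit contributing most to the $i$th component. If $r_j\ne0$, then

$$\max\{x_j,\hat x_j\}\ge|x_j-\hat x_j|\ge\hat x_i/(2K),$$

which gives (2.8).

Moreover $r_j\log(x_j/\hat x_j)\ge0$ for all $j$. So the $i$th term of the sum $\Phi_r(h,\log(x/\hat x))$ is at most the whole sum, which is at most $|\Phi_r(h,u)|+G$. Since $|r_i|\ge1/K$, (2.7) follows. ∎

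## 3. QUADRATIC CONVERGENCE FOR DEGENERATE PROBLEMS

For the iterates (1.3) put $\mu_k=\mu(x^k)$ and

$$\psi_k(\lambda)=\sum_{j<k}\log(1+h_j\lambda),\qquad u^k=-\log x^k-\psi_k(\sigma).$$

Then $\|u^0\|_\infty\le G$, and $u^{k+1}-u^k=\zeta^k$ is the vector of Lemma 2.6 for step $k$. We say that the iteration has *property* (Q) if the following hold.

- Every $x^k$ is defined and strictly feasible, and $c^Tx^k$ is decreasing.
- The iterates converge to a point $x^*$ in the relative interior of the optimal face.
- For some constant $C$ and all $k$, $\ \mu_{k+1}\le C\mu_k^2$ and $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$.
- The sequence $s(x^k)$ is bounded, and each of its limit points is an optimal dual slack strictly complementary to $x^*$.

**LEMMA 3.1.** *Suppose that each $(x^k,h_k)$ is $\varepsilon_k$-separated for some $\varepsilon_k$, that $\mu_k\to0$, and that $h_k\mu_k$ and $\min_{i\in B}x_i^k$ are bounded away from zero. Then (Q) holds.*

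*Proof.* The first assertion follows from Lemmas 2.3 and 2.6. By (2.4),

$$\mu_{k+1}\le2\sum_i\frac{\sigma_ix_i^k}{1+h_k\sigma_i}\le\frac2{h_k}\sum_{i\notin B}x_i^k\le\frac{2\mu_k}{\lambda_1h_k}\le C\mu_k^2.\tag{3.1}$$

Also $\|x^{k+1}-x^k\|_\infty\le4\kappa\mu_k/\lambda_1$. Summing, we find that $x^k\to x^*$ with $\|x^k-x^*\|=O(\mu_k)$, and $x^*$ has support $B$. Conversely, $\mu_k=\sigma^T(x^k-x^*)=O(\|x^k-x^*\|)$. So (3.1) gives the rate of the iterates.

Finally $h_k\to\infty$, and (2.3) gives $|s(x^k)-\sigma|\le(\sigma+1/h_k)/50$. Every limit point of $s(x^k)$ therefore lies in $c+R$, vanishes on $B$, and is positive elsewhere. ∎

**THEOREM 3.2.** *Consider any problem (1.1) with $P$ bounded, any strictly feasible $x^0$, and any $\rho\ge1$. There is $\bar\alpha>0$, depending on $A,b,c,x^0,\rho$, such that if $0<\alpha\le\bar\alpha$ and $\alpha\le\alpha_k\le\rho\alpha$ for all $k$, then the iteration (1.3), (1.4) has property (Q).*

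*Proof.* After changing $\alpha$ and $\rho$ by constant factors, we may use the norm $\|\cdot\|_1$ in (1.4). The letter $C$ denotes positive constants independent of $\alpha$ and $k$, and $\alpha$ is taken sufficiently small throughout. Put

$$L=\log\frac1\alpha,\quad E=G+K(2G+1),\quad t_k=\sum_{j<k}h_j,\quad\Gamma_k=\min_{1\le l\le p}[\psi_k(\lambda_l)-\psi_k(\lambda_{l-1})].$$

*First phase.* Suppose that $\|u^j\|_\infty\le E$ and $\mu_j\ge\alpha L^2$ for $j\le k$. By (2.1), $h_j\le C/L^2$. So $(x^j,h_j)$ is $h_j\lambda_p$-separated, since the condition in Definition 2.5 is then empty. In particular $x^{k+1}$ is strictly feasible. From

$$\alpha L^2\le\mu_k\le n\lambda_pe^{E-\lambda_1t_k/2}$$

we get $t_k\le CL$, and hence $t_{k+1}\le CL$. For every circuit $r$, (2.4) and (2.5) give

$$|r^T\zeta^j|\le|\Phi_r(h_j,\zeta^j)|+h_j\lambda_p\|\zeta^j\|_\infty\le Ch_j^2.$$

Therefore $|r^Tu^{k+1}|\le G+Ct_{k+1}/L^2\le G+1$. Lemma 2.8 with $h=0$ yields $\|u^{k+1}\|_\infty\le E$.

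By induction this bound persists as long as the preceding gaps are at least $\alpha L^2$. Since $h_j\ge\alpha/(2K\mu_0)$ and $t_k\le CL$, there is a first index $k_0$ with $\mu_{k_0}<\alpha L^2$, and $\|u^{k_0}\|_\infty\le E$. The inequality $\mu_{k_0}\ge\lambda_1e^{-E-\lambda_1t_{k_0}}$ gives $t_{k_0}\ge L/C$. As $h_j\lambda_p\le1$ for $j<k_0$, it follows that $\Gamma_{k_0}\ge L/C$.

*Second phase.* Define

$$\varepsilon^2=\frac{\lambda_p}{\lambda_1}e^{2E-\Gamma_{k_0}}+4\rho e^{2E}\alpha,$$

so that $\varepsilon\le Ce^{-L/C}$. We show by induction that for $k\ge k_0$

$$\|u^k\|_\infty\le E+\tfrac12(\Gamma_k-\Gamma_{k_0}),\qquad\min_{i\in B}x_i^k\ge\tfrac12e^{-E}.\tag{3.2}$$

Assume (3.2) up to $k$, and let $\sigma_j>\sigma_i$. Then $x_j^k/x_i^k\le e^{2E-\Gamma_{k_0}}$. If $\sigma_i>0$, we have $\gamma_j/\gamma_i\le\lambda_p/\lambda_1$. If $\sigma_i=0$, then (2.1) gives

$$h_k\sigma_jx_j^k/x_i^k\le h_k\mu_k/x_i^k\le4\rho e^{2E}\alpha.$$

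Hence $(x^k,h_k)$ is $\varepsilon$-separated, and $\|\zeta^k\|_\infty\le Ce^{-L/C}$.

On the other hand $h_k\ge\alpha/(2K\mu_k)\ge1/(2KL^2)$. So both $\Gamma_{k+1}-\Gamma_k$ and $\theta(h_k\lambda_1)$ are at least $1/(CL^2)$. This gives the first inequality of (3.2) at $k+1$. Since $1/\gamma_i=1-\theta(h_k\sigma_i)$, it also gives

$$x_i^{k+1}\le\big[1-\tfrac12\theta(h_k\sigma_i)\big]x_i^k,\qquad i\notin B.\tag{3.3}$$

Telescoping (3.3) in the last estimate of (2.4), we obtain

$$\|x^{k+1}-x^{k_0}\|_\infty\le8\kappa\sum_{i\notin B}x_i^{k_0}\le8\kappa\alpha L^2/\lambda_1\le\tfrac12e^{-E}.$$

As $x_i^{k_0}\ge e^{-E}$ on $B$, the induction is complete.

By (3.3), $\mu_k\to0$. Since $h_k\mu_k\ge\alpha/(2K)$, Lemma 3.1 applies. ∎

## 4. THE COMPUTATIONAL COST

By Lemma 2.3, one step requires the solution of two positive definite systems of order $m$, that is, $O(m^2n)$ arithmetic operations. We now bound the number of steps for a modified stepsize rule. Fix an integer $q\ge100\max\{K,G\}$, and put

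$$M=q^3,\qquad T=q^{27},\qquad\alpha=e^{-T},\qquad\hat h_k=\alpha/\|f(x^k)\|_1.$$

With $h_{-1}=0$, choose $h_k$ by the first of the following cases that applies:

$$\begin{array}{lll}\text{(a)}&h_k=\hat h_k&\text{if }\hat h_k\ge Mh_{k-1},\\ \text{(b)}&h_k=Mh_{k-1}&\text{if the value }h_{k-1}\text{ has been used }T\text{ times},\\ \text{(c)}&h_k=h_{k-1}&\text{otherwise.}\end{array}\tag{4.1}$$

A *stage* is a maximal run of steps with the same stepsize. Its *type* is (a) or (b), according to its first step. A stage has at most $T$ steps, and successive stages increase the stepsize by a factor of at least $M$. Since $h_k\ge\hat h_k/M$, (2.1) gives

$$h_k\mu_k\ge\alpha/(2KM).\tag{4.2}$$

For the analysis put $\varepsilon=q^{-19}$, $\eta=q^{-23}$, and

$$N_k(\lambda)=\sum_{j<k}\theta(h_j\lambda),\qquad F_k(\lambda)=q+\eta N_k(\lambda).$$

Both are nondecreasing in $k$ and $\lambda$. The function $\psi_k-N_k$ is nonnegative and nondecreasing in $\lambda$. Let $\nu(y)$ equal $1$ for $y\le1/q$, $2$ for $1/q<y\le q$, and $3$ for $y>q$.

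**LEMMA 4.1.** *Under the rule (4.1), every $x^k$ is defined and strictly feasible, $(x^k,h_k)$ is $\varepsilon$-separated, and*

$$|u_i^k|\le q^{\nu(h_{k-1}\sigma_i)}F_k(\sigma_i),\qquad i=1,\dots,n.\tag{4.3}$$

*Proof.* The bound (4.3) holds for $k=0$. Assume it up to $k$, and assume that the pairs of index less than $k$ are $\varepsilon$-separated. For $j\le k$ we then have

$$|u_i^j|\le q^3F_j(\sigma_i)\le q^4+\tfrac12\psi_j(\sigma_i),\tag{4.4}$$

and $x_i^j\ge e^{-q^2}$ on $B$. By (2.1) and the monotonicity of the gap,

$$h_j\mu_j\le\alpha e^{q^2}\quad\text{if step }j\le k\text{ is in a stage of type (a).}\tag{4.5}$$

*Step 1. If $x_i^k\le\sqrt\alpha$, then $N_k(\sigma_i)\ge T/(2M)$.*

Let $j$ be the first index less than $k$ with $h_j\sigma_i>1$, or $j=k$ if there is none. If $j<k$, step $j$ begins a stage. If that stage has type (b), then $N_j(\sigma_i)\ge T\theta(1/M)\ge T/(2M)$.

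In the remaining cases $x_i^j\le\sqrt\alpha$: for $j=k$ this is the hypothesis, and for $j<k$ it follows from $x_i^j\le h_j\mu_j$ and (4.5). Then (4.4) gives $\psi_j(\sigma_i)\ge T/4$. All steps before $j$ have $h\sigma_i\le1$, so $N_j(\sigma_i)\ge\psi_j(\sigma_i)/2\ge T/8$.

*Step 2. If $\lambda<\lambda'$ are levels with $1+h_k\lambda'>e^\varepsilon(1+h_k\lambda)$, then*

$$\Delta:=\psi_k(\lambda')-\psi_k(\lambda)\ge8q^3F_k(\lambda').\tag{4.6}$$

We have $\Delta=\sum_{j<k}g(h_j)$, where

$$g(h)=\int_\lambda^{\lambda'}\frac{h\,dy}{1+hy}=-\log\big[1-\theta(h\lambda')(1-\lambda/\lambda')\big].$$

Since $g(h_k)>\varepsilon$, we have $1-\lambda/\lambda'\ge\varepsilon/2$. Hence $\Delta\ge\varepsilon N_k(\lambda')/2=q^4\eta N_k(\lambda')/2$.

If the current stage has type (b), the preceding stage gives

$$\Delta\ge Tg(h_k/M)\ge(T/M)g(h_k)\ge q^5.\tag{4.7}$$

If it has type (a), take $j$ with $\sigma_j=\lambda'$. Since $h_k\lambda'\ge\varepsilon$, (4.5) gives $x_j^k\le\alpha e^{q^2}/\varepsilon\le\sqrt\alpha$. By Step 1, $\Delta\ge\varepsilon T/(4M)=q^5/4$. In both cases $\Delta\ge q^4F_k(\lambda')/8$, which implies (4.6).

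*Step 3. The pair $(x^k,h_k)$ is $\varepsilon$-separated.*

Let $\sigma_i=\lambda$ and $\sigma_j=\lambda'$ be as in Step 2. By (4.4) and (4.6), $x_j^k/x_i^k\le e^{-3\Delta/4}$. Since $e^{-\Delta/2}\le\varepsilon^2/2$, the required inequality holds whenever $g(h_k)\le\Delta/4$. In a stage of type (b) this follows from (4.7).

Consider a stage of type (a). If $x_i^k\le\sqrt\alpha$, Step 1 gives $N_k(\lambda)\ge4$, and so $\lambda>0$. By concavity,

$$g(h)=\log[1+\theta(h\lambda)(\lambda'/\lambda-1)]\ge\theta(h\lambda)\log(\lambda'/\lambda).$$

Hence $\Delta\ge4\log(\lambda'/\lambda)\ge4g(h_k)$. If instead $x_i^k>\sqrt\alpha$, then directly

$$\gamma_jx_j^k\le x_j^k+h_k\mu_k\le\big(e^{-3\Delta/4}+\sqrt\alpha\,e^{q^2}\big)x_i^k\le\varepsilon^2x_i^k.$$

By Lemma 2.6, $x^{k+1}$ is now defined and strictly feasible, and $\|\zeta^k\|_\infty\le1$.

*Step 4. For every circuit $r$, with $\lambda=\lambda(r)$,*

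$$|\Phi_r(h_k,u^{k+1})|\le3F_{k+1}(\lambda)\times\begin{cases}1&\text{if }h_k\lambda\le2/q,\\ q&\text{if }h_k\lambda\le2q,\\ q^2&\text{always.}\end{cases}\tag{4.8}$$

We use the identity

$$\Phi_r(h_k,u^{k+1})=\Phi_r(h_0,u^0)+\sum_{j=0}^k\Phi_r(h_j,\zeta^j)+\sum_{j=1}^k\big[\Phi_r(h_j,u^j)-\Phi_r(h_{j-1},u^j)\big].\tag{4.9}$$

The first term is at most $G\le q/2$ in modulus.

Consider the first sum. If $h_j\lambda\ge q^{-10}$, then (2.5) bounds its $j$th term by $q^{-33}/2\le\eta\theta(h_j\lambda)$. These terms contribute at most $\eta N_{k+1}(\lambda)$.

The other indices form an initial segment, on which $\sum_jh_j\lambda\le2Tq^{-10}=2q^{17}$. For $j$ in this segment, (4.4) gives $x_l^j\ge\exp(-3q^{17}-q^4)$ if $r_l\ne0$. It also gives $x_i^j\le\exp(q^4-N_j(\sigma_i)/2)$ for every $i$. Thus the minimum in (2.6) is at most $\phi(N_j(\sigma_i))$, where

$$\phi(y)=\min\{1,\exp(4q^{17}-y/2)\}.$$

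The function $\phi$ is nonincreasing, and $N_j(\sigma_i)$ has increments $\theta(h_j\sigma_i)\le1$. Therefore

$$\sum_j\theta(h_j\sigma_i)\,\phi(N_j(\sigma_i))\le1+\int_0^\infty\phi(y)\,dy\le9q^{17}.$$

By (2.6), the initial segment contributes at most $32K^2\varepsilon(2+9K)q^{17}\le q/2$. So the first term and the first sum in (4.9) together are at most $F_{k+1}(\lambda)$ in modulus.

The second sum vanishes if $\lambda=0$. Otherwise the weights in $\Phi_r$ equal $1-(1-\sigma_i/\lambda)\theta(h\lambda)$, and by (4.3) the modulus of this sum is at most

$$F_{k+1}(\lambda)\sum_{j=1}^kq^{\nu(h_{j-1}\lambda)}\big[\theta(h_j\lambda)-\theta(h_{j-1}\lambda)\big].$$

A bracket is nonzero only if $h_{j-1}\le h_k/M$. If $h_k\lambda\le2q$, all nonzero terms therefore have exponent $1$, and the last sum is at most $q\theta(h_k\lambda)$. This gives the first two cases of (4.8). In general, the terms with $h_{j-1}\lambda\le q$ add up to at most $q^2$. The remaining brackets add up to at most $1/q$, so their terms also add up to at most $q^2$. This gives the third case.

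*Step 5. The bound (4.3) holds at $k+1$.*

We may assume $|u_i^{k+1}|>G+1$. Take the circuit $r$ of Lemma 2.8 for $x^{k+1}$ and $\psi_{k+1}$, and put $\lambda=\lambda(r)\ge\sigma_i$. By (2.8), (4.4), and $\|\zeta^k\|_\infty\le1$,

$$\psi_k(\lambda)-\psi_k(\sigma_i)\le\psi_{k+1}(\lambda)-\psi_{k+1}(\sigma_i)\le2q^3F_k(\lambda).$$

Step 2 then forces $1+h_k\lambda\le e^\varepsilon(1+h_k\sigma_i)$. The same display gives $F_{k+1}(\lambda)-F_{k+1}(\sigma_i)\le2\eta q^3F_{k+1}(\lambda)$, so $F_{k+1}(\lambda)\le2F_{k+1}(\sigma_i)$.

Put $\nu=\nu(h_k\sigma_i)$. If $\nu=1$ then $h_k\lambda\le2/q$, and if $\nu=2$ then $h_k\lambda\le2q$. So (2.7) and (4.8) yield

$$|u_i^{k+1}|\le G+2K\big(6q^{\nu-1}F_{k+1}(\sigma_i)+G\big)\le q^\nu F_{k+1}(\sigma_i).$$

The induction is complete. ∎

**THEOREM 4.2.** *Let $P\subset[0,1]^n$, let $x^0$ be strictly feasible, and let $q\ge100\max\{n\kappa,\log(n^2/\delta)\}$ be an integer. For every cost that is not constant on $P$, the iteration (1.3), (4.1) has property (Q). Moreover, for $0<\tau\le1/e$,*

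$$\mu_k\le\tau\mu_0\quad\text{whenever}\quad k\ge(n-m)\big(q^{54}+\log_2\log(1/\tau)\big).$$

*Proof.* By Lemma 4.1, the first two inequalities in (3.1) hold, so $\mu_{k+1}\le2n/h_k\to0$. Together with (4.2) and $x_i^k\ge e^{-q^2}$ on $B$, this allows us to apply Lemma 3.1.

Call step $k$ *slow* if $\alpha^2\le h_k\lambda_l\le\alpha^{-3}$ for some $l\ge1$. Each level accounts for at most $1+5T/\log M\le T/2$ stages of slow steps. So there are at most $pT^2/2$ slow steps.

Suppose step $k$ is not slow. We cannot have $h_k\lambda_p<\alpha^2$, since then $h_k\mu_k\le n\alpha^2$, contrary to (4.2). Hence there is $l\ge1$ with

$$h_k\lambda_{l-1}<\alpha^2,\qquad h_k\lambda_l>\alpha^{-3}.\tag{4.10}$$

The steps satisfying (4.10) for a fixed $l$ are consecutive, because $h_k$ is nondecreasing. At such a step, separation from an index of $B$ gives $x_i^k\le1/(h_k\lambda_l)$ whenever $\sigma_i\ge\lambda_l$. So, by (3.1),

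$$\mu_{k+1}\le2n\lambda_{l-1}+\frac{2n}{h_k^2\lambda_l}.$$

If step $k+1$ also satisfies (4.10), we multiply by $h_{k+1}$ and use (4.2):

$$\frac\alpha{2KM}\le2n\alpha^2+\frac{2nh_{k+1}}{h_k^2\lambda_l}.$$

Hence $h_{k+1}\ge\alpha^2h_k^2\lambda_l$. In other words, $Y_k=\alpha^2h_k\lambda_l>1/\alpha$ satisfies $Y_{k+1}\ge Y_k^2$.

Put $j=2+\lfloor\log_2\log(1/\tau)\rfloor$, and suppose that steps $k,\dots,k+j$ all satisfy (4.10). Then $h_{k+j}\ge Y_k^{2^j-1}h_k\ge\alpha^{1-2^j}h_0$. Since $h_0\ge\alpha/(2K\mu_0)$,

$$\mu_{k+j+1}\le\frac{2n}{h_{k+j}}\le\alpha^{2^j-3}\mu_0\le e^{-2^j}\mu_0\le\tau\mu_0.$$

Consequently, if $\mu_k>\tau\mu_0$, each $l$ accounts for at most $j$ of the first $k$ steps that are not slow. Then

$$k\le p\,(T^2/2+j)<(n-m)\big(T^2+\log_2\log(1/\tau)\big).\qquad∎$$

For example, an assignment problem in $n$ variables has $\kappa=1$. Starting from the barycenter we have $\delta=n^{-1/2}$, and we may take $q=100n$. The number of steps is then at most a polynomial in $n$ plus $n\log_2\log(1/\tau)$, for arbitrary real costs.

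All the results refer to exact arithmetic. The exponents in (4.1) were chosen to keep the proof short and are not proposed for practical computation.
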